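# The Circular Pathology of Reweighted Wake-Sleep: Collapse for Every Posterior Above a Sharp Step Size

Claude

*Autonomous unpublished manuscript*

## Abstract

The wake phase of Reweighted Wake-Sleep (RWS) fits an encoder to importance-weighted particles drawn from that same encoder. It targets the mass-covering inclusive KL divergence, yet it can return highly concentrated distributions. McNamara, Loper and Regier (2024) conjectured that the circularity is responsible. We prove a precise form of this conjecture for factorized Gaussian encoders trained by natural-gradient steps on their moments. The mechanism is that weight degeneracy sustains itself: degenerate weights perturb the encoder at random, and no target density can give even weights against a randomly perturbed proposal. With $K$ particles in high dimension $d$, the encoder therefore collapses exponentially fast once the step size passes a sharp threshold, asymptotic to $\sqrt{\log K/d}$. This holds for every positive posterior density, including those that the encoder can represent exactly, and for $K$ superpolynomial in $d$. The same update is stable when its particles come from sequential Monte Carlo. We also prove an entropy ceiling for amortized neural encoders trained by plain stochastic gradient descent.

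## 1 INTRODUCTION

Variational inference with the inclusive, or forward, KL divergence is attractive because its minimizers cover the mass of the posterior. Its gradient is an expectation under the posterior and must be estimated. The wake phase of RWS (Bornschein and Bengio, 2015) does this by self-normalized importance sampling, with the current encoder as the proposal.

Encoders trained in this way can concentrate their mass instead (Le et al., 2019). McNamara et al. (2024) saw this even with a thousand particles, and conjectured a "circular pathology" caused by training the encoder on its own proposals. As evidence, they showed that a related surrogate objective prefers narrow distributions to the posterior. The wake phase does not minimize that objective, so three questions remained. Do the iterates collapse? Why do more particles not help? When is the encoder safe to use as a proposal?

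We answer these questions for factorized Gaussian encoders (Section 2). Our main result shows that the effective sample size stays near one once it has been low, or after a slightly random initialization, and that collapse follows above an explicit step size (Section 3). It needs no smoothness, tail, convexity or independence assumption on the posterior. We show that the threshold is sharp, and that it grows only like $\sqrt{\log K}$. We then isolate the cause, since collapse disappears when either the noise or the circularity is removed, and we give a companion result for amortized networks (Section 4). Section 5 compares these results with earlier work.

## 2 BACKGROUND

### 2.1 Wake-phase training

Until Section 4.3 we fix one observation $x$ and write $p(z)$ for the posterior density on $\mathbb R^d$, which we take to be positive. At step $t$, the wake phase draws $K\ge2$ independent particles $z_t^i$ from the encoder $q_t$. It gives them normalized weights $w_t^i\propto p(z_t^i)/q_t(z_t^i)$ and ascends the gradient estimate $\sum_i w_t^i\nabla_\phi\log q_\phi(z_t^i)$. The effective sample size is
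$$\mathrm{ESS}_t=1\Big/\sum_i (w_t^i)^2\in[1,K].$$
It equals $K$ when $q_t=p$. It is near one when the weights are *degenerate*, meaning that a single particle carries almost all the weight.

### 2.2 Gaussian encoders

Let $q_t=\mathcal N(\mu_t,\operatorname{diag}\sigma_t^2)$. We take the step of size $\eta\in(0,1)$ in proximal form,
$$q_{t+1}=\operatorname*{argmin}_q\Big\{-\eta\sum_i w_t^i\log q(z_t^i)+(1-\eta)\,\mathrm{KL}(q_t\,\|\,q)\Big\},\tag{1}$$
where $q$ ranges over factorized Gaussians. This moves the moments $(\mathbb E z_j,\mathbb E z_j^2)$ a fraction $\eta$ of the way to their weighted empirical values. It is the natural-gradient step along the wake gradient in those coordinates. Relaxed moment matching of this kind is standard (see, e.g., Daudel et al., 2023).

Products and powers of vectors are taken coordinatewise. Write $z_t^i=\mu_t+\sigma_t\varepsilon_t^i$ with $\varepsilon_t^i\sim\mathcal N(0,I_d)$. Then (1) reads
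$$\mu_{t+1}=\mu_t+\sigma_t m_t,\qquad \sigma_{t+1}^2=\sigma_t^2(1+a_t),\tag{2}$$
where
$$m_t=\eta\sum_i w_t^i\varepsilon_t^i,\qquad \alpha_t=\eta\sum_i w_t^i\big((\varepsilon_t^i)^2-1\big),\qquad a_t=\alpha_t-m_t^2\ \ge-\eta .$$
We measure dispersion by the average log-variance $v_t=d^{-1}\sum_j\log\sigma_{tj}^2$. The entropy of $q_t$ is $dv_t/2$ plus a constant.

## 3 MASS CONCENTRATION FOR EVERY POSTERIOR

### 3.1 Selection against noise

Weighting can widen the encoder by favoring outlying particles, but it can do no better than choosing the outermost one. Define
$$\eta_*=\frac{\mathbb E\max_{i\le K}|\varepsilon^i|^2-d}{2d}.$$
Standard chi-square tail estimates give $\eta_*\asymp\sqrt{\log K/d}$ for $2\le K\le e^d$. They also give $\eta_*\sim\sqrt{\log K/d}$ when $K\to\infty$ with $\log K=o(d)$.

Fitting to a small sample narrows the encoder. A second-order expansion, made precise in Appendix A.4, bounds the average change of $v_t$ by about
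$$2\eta\,\big(\eta_*-\eta/\mathrm{ESS}_t\big).$$
If $\mathrm{ESS}_t$ were comparable to $K$, a large $K$ would make the narrowing term negligible. One might expect this, because the encoder is being trained to match $p$. The difficulty is to determine the effective sample size that training actually produces.

### 3.2 Degeneracy sustains itself

In the statement below, $\ell$ is a free parameter that may be thought of as a logarithmic factor.

**Theorem 1.** *Fix $\delta\in(0,1/4]$ and let $d\ge d_0(\delta)$. Let $\ell\ge\log(Kd)$ be an integer, put $N=\ell^5$, and suppose that $\delta/\sqrt d\le\eta\le\ell^{-14}$. Let $p$ be any positive density. Define a time $\tau$ in either of two ways.*

1. *Random start: $\mu_0=\bar\mu+\gamma\sigma_0 g$, where $\bar\mu,\sigma_0$ are arbitrary, $g\sim\mathcal N(0,I_d)$ and $\gamma\ge\eta\ell^2$. Set $\tau=0$.*
2. *Arbitrary start: $\tau$ is the first $t\ge N$ at which the harmonic mean of $\mathrm{ESS}_{t-N},\dots,\mathrm{ESS}_{t-1}$ is at most $\ell$.*

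*With probability at least $1-e^{-\ell}$, the following hold for all $t\ge\tau$ and $n\ge N$ with $t+n\le e^\ell$:*
$$\frac1n\sum_{s=t}^{t+n-1}\frac1{\mathrm{ESS}_s}\ge1-\delta,\tag{3}$$
$$v_{t+n}-v_t\le-2\eta\big((1-2\delta)\eta-\eta_*\big)\,n.\tag{4}$$

The proof is in Appendix A. By (3), training effectively uses one particle per step. By (4), the geometric mean of the variances decays exponentially whenever $\eta>\eta_*/(1-2\delta)$. This range of step sizes is nonempty for $K$ as large as $\exp(d^{1/30})$. If $K\le\ell$, the second case gives $\tau=N$ from every start, including $q_0=p$.

For example, let $p=\mathcal N(0,I_d)$, $K=d^{10}$ and $\eta=d^{-0.4}$. Start at the exact posterior, and add noise of standard deviation $d^{-1/3}$ to each coordinate of the mean. Take $\ell=\lceil\log^2d\rceil$ and $\delta=1/8$. For large $d$, with high probability, the geometric mean of the variances is at most $\exp(-t\,d^{-0.8})$ for all $N\le t\le d^{\log d}$.

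The proof rests on the characteristic function of the log-weight,
$$\chi_q(u)=\int p(z)^{\mathrm iu}\,q(z)^{1-\mathrm iu}\,dz.$$
If $\chi_q$ is tiny away from $u=0$, the weights are degenerate. After a run of degenerate steps, $q$ is random, and the phase of $q(z)^{-\mathrm iu}$ varies so much between runs that it averages out. The posterior enters only through the fixed factor $p^{\mathrm iu}$, which has modulus one and cannot undo this cancellation. The next step is therefore degenerate too.

### 3.3 The threshold is sharp

For continuous posteriors we can also describe the limit $t\to\infty$, in every dimension and from every start.

**Theorem 2.** *For each $d\ge1$ and $K\ge2$ there is $\eta_c(d,K)\in(0,1]$ such that the following hold for every continuous positive density $p$ and every $q_0$.*

*(a) If $\eta<\eta_c$, the probability that $q_t$ converges to a point mass is zero.*

*(b) If $\eta_c<\eta<1$, then almost surely either $q_t$ converges to a point mass at a geometric rate, or $|\mu_t|+|\sigma_t|\to\infty$. In both cases the total variation distance from $q_t$ to $p$ tends to one. If $p$ is a factorized Gaussian, the first case occurs almost surely.*

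*(c) As $d\to\infty$ with $\log K=o(d)$, we have $\eta_c/\eta_*\to1$.*

The proof is in Appendix B. The critical step size does not depend on the posterior, and it matches the threshold of Theorem 1, including the constant. When $K$ is large, doubling it requires about $K^4$ particles in place of $K$.

## 4 ISOLATING THE CAUSE

### 4.1 Removing the noise

The wake gradient is biased, and its bias is a natural suspect. However, bias alone does not concentrate mass. Consider a posterior inside the variational family, which we may rescale to $\mathcal N(0,I_d)$. Measure the error per coordinate by
$$\mathrm{err}_t^2=\frac1d\sum_j\Big(\sigma_{tj}^2\mu_{tj}^2+\tfrac12(\sigma_{tj}^2-1)^2\Big).$$

**Proposition 3.** *Let $p=\mathcal N(0,I_d)$ and $K\ge2$, and let $q_0$ be arbitrary.*

*(a) For deterministic step sizes $\eta_t\le1/2$ with $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$, we have $q_t\to p$ almost surely.*

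*(b) For constant $\eta\le1/2$ and $\log K\le\sqrt d$, and with $C$ an absolute constant,*
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,\mathrm{err}_t\le d^{-1/2}+C\eta\sqrt d .$$

The proof is in Appendix C. Two particles suffice when $\eta\sqrt d$ is small. Above the threshold, the same problem ends in a point mass.

### 4.2 Removing the circularity

The step sizes in Theorem 1 are harmless for particles that do not come from the encoder. Under (1), the moments of $q_t$ are an exponentially weighted average of the empirical moments. With $K$ equally weighted exact draws from $\mathcal N(0,I_d)$ per step, their total mean squared error tends to $3\eta d/((2-\eta)K)$. This is $O(d^{-9})$ in the example of Section 3.2.

SMC-Wake (McNamara et al., 2024) is also stable. It pools independent tempered samplers started from the prior, weighting each by its evidence estimate $\hat C$. For a fixed tempering schedule and integrable $f$, the mean of $\hat C\sum_kw^kf(z^k)$ is the evidence times $\mathbb E_pf$ (Del Moral, 2004, Proposition 7.4.1). As in the consistency proof of McNamara et al., the pooled moments then converge almost surely whenever $p$ has finite second moments. So does their exponentially weighted average. Hence (1), run on these particles, converges to the inclusive KL minimizer for every constant $\eta\in(0,1)$ and every $K$.

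### 4.3 Extension to amortized encoders

Mass concentration is not peculiar to Gaussians or to natural gradients. Let $z\in\{0,1\}^d$ with $d\ge2$, and let $q_t(\cdot\mid x_t)$ be a product of Bernoulli laws with logits $W_th_t$ and mean $\pi_t$. The features $h_t$ of the current observation may come from any network, trained in any way. We require only that they are bounded, that they are fixed before the particles are drawn, and that $|h_t|\ge1$, which a bias term ensures. The output layer follows plain stochastic gradient descent:
$$W_{t+1}=W_t+\eta\sum_iw_t^i(z_t^i-\pi_t)h_t^\top,\qquad \eta\le1 .$$

**Proposition 4.** *For any rule that assigns nonnegative weights summing to one, the entropy $H_t$ of $q_t(\cdot\mid x_t)$ satisfies*
$$\frac1T\sum_{t<T}\mathbb EH_t\le\frac{CK\log d}{\eta^2}\left(K^2\log^2d+\frac{\mathbb E\|W_T\|_F^2}{T}\right),$$
*where $C$ is an absolute constant.*

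The proof is in Appendix D. Unless the output layer diverges at rate $\sqrt T$, the encoder retains only $O(K^3\eta^{-2}\log^3d)$ nats, although the posterior may have $d\log2$. The bound allows clipped or tempered weights and a decoder that is learned at the same time. For a single observation with $h_t=1$, the term involving $W_T$ always vanishes as $T\to\infty$.

## 5 RELATED WORK

Le et al. (2019) and McNamara et al. (2024) documented mass concentration, and the latter posed the conjecture studied here. Finke and Thiery (2019) and Geffner and Domke (2021) give arguments and experiments suggesting that self-normalization pulls solutions toward the reverse KL minimizer. Daudel and Roueff (2024) analyze importance-weighted gradients when the encoder is far from the posterior. A pull toward the reverse KL minimizer cannot explain collapse when the posterior lies in the variational family, because both divergences are then minimized by $p$.

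Weight degeneracy in high dimension is well understood for a given proposal and target (Bengtsson et al., 2008; Agapiou et al., 2017; Chatterjee and Diaconis, 2018). Beh et al. (2025) study its effect on covariance estimates in cross-entropy schemes. Those results start from conditions relating the two distributions. Theorem 1 instead shows that adaptation maintains the mismatch, uniformly over targets.

Refitting a Gaussian to its own unweighted samples is known to collapse it (Bertrand et al., 2024; Shumailov et al., 2024). In our setting the samples carry exact importance weights, and collapse still occurs.

The balance in Section 3.1 is the familiar one between selection and genetic drift in evolutionary optimization. Shapiro (2002) found a $d^{-1/2}$ learning-rate scaling there, and Teytaud and Teytaud (2009) proposed reweighting as a remedy for premature convergence. Our proof of Theorem 2 follows the practice of analyzing a scale-invariant process through its logarithmic growth rate (Auger, 2005). With rank-based selection, the designer fixes the effective number of parents. With importance weights, it can lie anywhere in $[1,K]$ and depends on the trajectory. Determining it is the main contribution of this paper. The proof borrows Gumbel smoothing from the Gumbel-max construction, and a two-copy second-moment computation from minimax testing (Ingster and Suslina, 2003).

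## 6 DISCUSSION

For Gaussian encoders, the circular pathology is a feedback between gradient noise and weight degeneracy. Once that feedback starts, extra particles act only through their maximum, so their benefit grows like $\sqrt{\log K}$. An encoder can serve as its own proposal without collapsing to a point if the step size is below $\eta_c$. Particles produced independently of the encoder remove this restriction.

The results have limits. Theorem 1 is asymptotic, and its exponents and $d_0$ are far from optimized. Both theorems concern update (1) for a single observation. Another parameterization changes the second-order terms, so it can change the threshold or the direction of failure. Proposition 4 covers amortized networks, but its bound is polynomial in $K$. We do not treat defensive mixtures or normalizing flows. In particular, we do not account for the two-dimensional flow experiment of McNamara et al. (2024), and Theorem 2(a) shows that (1) cannot collapse to a point with small enough steps. Extending the argument to flows, where the number of parameters may play the role of $d$, is open.

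## A SELF-SUSTAINING DEGENERACY

This appendix proves Theorem 1. The letters $C$ and $c$ denote positive absolute constants, and $\xi_t=1/\mathrm{ESS}_t$. Since $\ell\ge\log d$, we may assume that $\ell$ exceeds any given function of $\delta$. The hypotheses imply $\sqrt d\ge\delta\ell^{14}$. We use three classical facts.

- *Markov's polynomial inequality.* A real polynomial $P$ of degree at most $k$ on an interval of length $R$ satisfies $\max|P'|\le(2k^2/R)\max|P|$.
- *Hypercontractivity.* A polynomial $Y$ of degree $D$ in independent standard normals satisfies $\|Y\|_k\le(k-1)^{D/2}\|Y\|_2$ for $k\ge2$.
- *Gaussian concentration.* A 1-Lipschitz function of independent standard normals exceeds its mean by $r$ with probability at most $e^{-r^2/2}$.

### A.1 A criterion for degenerate weights

**Lemma 1.** *Let $L_1,\dots,L_K$ be independent copies of a real random variable $L$, and let $w^i\propto e^{L_i}$. Let $G$ be an independent standard Gumbel variable, and let $f$ and $S$ be the density and survival function of $L+G$. If $f\le aS+b$ everywhere, then $\mathbb E\sum_i(w^i)^2\ge1-a-Kb$.*

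*Proof.* We have $1-S(x)=\mathbb E\exp(-e^{L-x})$ and $f(x)=\mathbb E[e^{L-x}\exp(-e^{L-x})]$. Apply the identity $y^{-2}=\int e^{-2x}\exp(-ye^{-x})\,dx$ to $y=\sum_ie^{L_i}$. By independence,
$$1-\mathbb E\sum_i(w^i)^2=K(K-1)\,\mathbb E[w^1w^2]=K(K-1)\int f^2(1-S)^{K-2}dx .$$
Bound one factor $f$ by $aS+b$ and substitute $y=1-S(x)$. This gives the upper bound
$$K(K-1)\int_0^1\big(a(1-y)+b\big)y^{K-2}dy=a+Kb.\qquad\square$$

The characteristic function of $G$ is $\Gamma(1-\mathrm iu)$, and $|\Gamma(1-\mathrm iu)|^2=\pi u/\sinh(\pi u)$. Put $u_0=\delta/(120\ell)$ and define
$$\rho(q)=\int_{|u|>u_0}|\chi_q(u)|\,|\Gamma(1-\mathrm iu)|\,du,\qquad \mathcal D=\{q:\rho(q)\le e^{-2\ell}\}.$$

**Lemma 2.** *If $q_t\in\mathcal D$, then $\mathbb E[\xi_t\mid q_t]\ge1-\delta/2$.*

*Proof.* Take $L=\log(p/q_t)(z)$ with $z\sim q_t$, and write $\rho=\rho(q_t)$. Split the Fourier inversion integral for $f$ as $f=f_0+f_1$, where $f_0$ is the part with $|u|\le u_0$. Both parts are real. Moreover $|f_1|\le\rho$, and $|f_0^{(k)}|\le u_0^{k+1}$ for every $k$.

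Fix $x$, and put $k=2\ell$ and $R=k/(e^2u_0)$. On $[0,R]$, the function $y\mapsto\int_x^{x+y}f_0$ is bounded in absolute value by $S(x)+R\rho$. It differs from its degree-$k$ Taylor polynomial at zero by at most $(u_0R)^{k+1}/(k+1)!\le e^{-k}$. That polynomial has derivative $f_0(x)$ at zero. Markov's polynomial inequality gives
$$f(x)\le\frac{2k^2}R\big(S(x)+R\rho+e^{-2\ell}\big)+\rho\le\frac\delta4S(x)+10\ell^2e^{-2\ell},$$
because $2k^2/R=4e^2\ell u_0\le\delta/4$. Now apply Lemma 1, using $K\le e^\ell$. $\square$

### A.2 An integral involving two encoders

Let $\varphi$ denote the standard normal density, in the appropriate dimension.

**Lemma 3.** *Let $q=\mathcal N(b,1+h)$ and $q'=\mathcal N(b',1+h')$ on $\mathbb R$. Suppose that $r=\max(|b|,|h|,|b'|,|h'|)$ is below a small absolute constant. Then for all $|u|\ge u_0$,*
$$\left|\int\frac{q^{1-\mathrm iu}\,q'^{\,1+\mathrm iu}}{\varphi}\right|\le\exp\Big(bb'+\tfrac12hh'-\tfrac12u_0^2(b-b')^2+Cr^3\Big).$$

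*Proof.* Completing the square gives
$$\int\frac{qq'}\varphi=(1-hh')^{-1/2}\exp\frac{2bb'+h'b^2+hb'^2}{2(1-hh')}=\exp\big(bb'+\tfrac12hh'+O(r^3)\big).$$
After normalization, $qq'/\varphi$ is a Gaussian density with mean $O(r)$ and variance $1+O(r)$. Under this law, $\log(q'/q)$ equals a constant plus $\beta_1g+\beta_2g^2/2$. Here $g$ is standard normal, $\beta_1=b'-b+O(r^2)$ and $\beta_2=O(r)$. Its characteristic function has modulus
$$(1+u^2\beta_2^2)^{-1/4}\exp\Big(-\frac{u^2\beta_1^2}{2(1+u^2\beta_2^2)}\Big).$$
This is nonincreasing in $|u|$. At $u_0\le1$ it is at most $\exp(-u_0^2(b-b')^2/2+Cr^3)$. Multiplying the two estimates proves the claim. $\square$

### A.3 Noisy steps lead into $\mathcal D$

Call a finite family of vectors in $\mathbb R^d$ *regular* if each member $\varepsilon$ satisfies
$$\max_j\varepsilon_j^2\le20\ell,\qquad\sum_j(1+\varepsilon_j^2)^3\le Cd,$$
and if, for all distinct members $\varepsilon$ and $\tilde\varepsilon$, the four numbers
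$$|\varepsilon|^2-d,\qquad|\varepsilon^2-1|^2-2d,\qquad\langle\varepsilon,\tilde\varepsilon\rangle,\qquad\langle\varepsilon^2-1,\tilde\varepsilon^2-1\rangle$$
have absolute value at most $\ell^{-9}d$.

A family of at most $e^{2\ell}$ independent standard normal vectors is regular with probability at least $1-e^{-4\ell}$. To see this, note that each sum above has degree at most six and variance at most $Cd$. By hypercontractivity with $k=10\ell$, it lies within $C\ell^3\sqrt d\le\ell^{-9}d$ of its mean, except with probability $e^{-10\ell}$. The Gaussian tail bound controls the individual coordinates, and a union bound finishes the argument.

**Lemma 4.** *Let $\kappa\in\{0,\ell^2\}$, and start from $\mu_0=\bar\mu+\eta\kappa\sigma_0g$ with $g\sim\mathcal N(0,I_d)$. For $0\le n\le2N$,*
$$\mathbb P\Big(\kappa^2+\sum_{t<n}\xi_t\ge\ell^4\ \text{ and }\ q_n\notin\mathcal D\Big)\le Ce^{-4\ell}.$$

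*Proof.* A coordinatewise affine change of variables replaces $p$ by another positive density and preserves the weights and $\rho$. We may therefore take $\bar\mu=0$ and $\sigma_0=1$.

Consider the family consisting of $g$ and all $\varepsilon_t^i$ with $t<n$. It has at most $e^{2\ell}$ members. Give each member $\varepsilon$ a coefficient $c_\varepsilon$, equal to $\kappa$ for $g$ and to $w_t^i$ for $\varepsilon_t^i$. Then $\sum c_\varepsilon\le3N$ and $\sum c_\varepsilon^2=\kappa^2+\sum_{t<n}\xi_t$. Let $E$ be the event that the family is regular and $\sum c_\varepsilon^2\ge\ell^4$.

*Step 1: linearization.* Put
$$M=\eta\sum_\varepsilon c_\varepsilon\varepsilon,\qquad A=\sum_{t<n}\alpha_t,\qquad y=\eta\sum_\varepsilon c_\varepsilon(1+\varepsilon^2).$$
Coordinatewise, each of $\eta\kappa|g|+\sum_t|m_t|$, $\sum_t|\alpha_t|$ and $\sum_t|a_t|$ is at most $y$. On $E$ we have $y_j\le C\eta N\ell\le C\ell^{-8}$. Iterating (2) therefore gives
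$$\mu_{nj}=M_j+O(y_j^2),\qquad\sigma_{nj}^2-1=A_j+O(y_j^2),\qquad|M_j|,|A_j|\le y_j.$$
On $E$, Jensen's inequality and regularity also give
$$\sum_jy_j^3\le C(\eta N)^3d\le C\eta^2d\ell,\qquad|M|^2\ge\eta^2d\,(\ell^4-9N^2\ell^{-9})\ge\tfrac12\eta^2d\ell^4.\tag{5}$$

*Step 2: eliminating the posterior.* Fix $|u|\ge u_0$. Choose a complex number $\zeta$ of modulus one, as a measurable function of $q_n$, with $\zeta\chi_{q_n}(u)=|\chi_{q_n}(u)|$. Let primes denote an independent copy of the entire run, including $g$, and put
$$J=\int q_n^{1-\mathrm iu}\,q_n'^{\,1+\mathrm iu}/\varphi .$$
Since $|p^{\mathrm iu}|=1$, the Cauchy-Schwarz inequality gives
$$
\begin{aligned}
\mathbb E\big[1_E|\chi_{q_n}(u)|\big]&=\int p(z)^{\mathrm iu}\,\mathbb E\big[1_E\,\zeta\,q_n(z)^{1-\mathrm iu}\big]dz\\
&\le\Big(\int\big|\mathbb E[1_E\,\zeta\,q_n^{1-\mathrm iu}]\big|^2/\varphi\Big)^{1/2}\le\big(\mathbb E[1_E1_{E'}|J|]\big)^{1/2}.
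\end{aligned}\tag{6}
$$
Fubini's theorem applies because $\int q_nq_n'/\varphi$ is bounded on $E\cap E'$.

*Step 3: two runs move in nearly orthogonal directions.* The integral $J$ factorizes over coordinates. On $E\cap E'$, Lemma 3 and Step 1 give
$$\log|J|\le\langle M,M'\rangle+\tfrac12\langle A,A'\rangle-\tfrac12u_0^2|M-M'|^2+C\eta^2d\ell .$$
Let $Z$ be the maximum of $|\langle\varepsilon,\varepsilon'\rangle|+|\langle\varepsilon^2-1,\varepsilon'^2-1\rangle|$ over $\varepsilon$ in the first family and $\varepsilon'$ in the second. Expand $|M-M'|^2$ and use (5). Whatever the coefficients are,
$$\log|J|\le\theta Z-c\delta^2\eta^2d\ell^2+C\eta^2d\ell,\qquad\theta=18\eta^2N^2.$$

For a standard normal $X$ and $|b|\le1/4$, we have $\mathbb Ee^{aX+b(X^2-1)}\le e^{a^2+2b^2}$. Condition on a regular first family, and bound $e^{\theta Z}$ by a sum over at most $e^{4\ell}$ pairs and four choices of signs. Since $20\ell\theta\le1/4$, this yields
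$$\mathbb E[1_Ee^{\theta Z}]\le4e^{4\ell}e^{C\theta^2d}\le4e^{4\ell}e^{C\eta^2d}.$$
Using $\eta^2d\ge\delta^2$, we conclude that for large $\ell$,
$$\mathbb E[1_E1_{E'}|J|]\le4e^{4\ell}\exp\big(\eta^2d\,(C\ell-c\delta^2\ell^2)\big)\le e^{-12\ell}.$$

Integrating (6) against $|\Gamma(1-\mathrm iu)|$ gives $\mathbb E[1_E\,\rho(q_n)]\le Ce^{-6\ell}$. Hence $\mathbb P(E,\ q_n\notin\mathcal D)\le Ce^{-4\ell}$. Adding the probability of irregularity proves the lemma. $\square$

### A.4 Proof of Theorem 1

Let $\mathcal F_t$ be the history before the particles of step $t$ are drawn. There are at most $e^{2\ell}$ windows $[t,t+n)$ inside $[0,e^\ell]$. For each window, each of the following statements fails with probability at most $Ce^{-4\ell}$. All sums are over the window.

1. If $n\le2N$ and $\sum\xi_s\ge\ell^4$, then $q_{t+n}\in\mathcal D$. This is Lemma 4 with $\kappa=0$, applied conditionally on $\mathcal F_t$.
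2. If $n\ge N$, then $\sum(\xi_s-\mathbb E[\xi_s\mid\mathcal F_s])\ge-\delta n/2$. This is the Azuma-Hoeffding inequality.
3. $\sum\max_i|\varepsilon_s^i|^2\le nd(1+2\eta_*)+C\sqrt{nd\ell}$. The square root of the left side is 1-Lipschitz and has mean at most $\sqrt{nd(1+2\eta_*)}$, so Gaussian concentration applies.
4. The family $(\varepsilon_t^i)_{i\le K}$ is regular.

For a random start we also require $q_t\in\mathcal D$ for $0\le t\le N$. Write $\gamma g$ as $\eta\ell^2g_1$ plus an independent Gaussian vector, and condition on the latter. By Lemma 4 with $\kappa=\ell^2$, each of these requirements fails with probability at most $Ce^{-4\ell}$. All the statements above hold together with probability at least $1-e^{-\ell}$, and we work on that event.

We claim that $q_t\in\mathcal D$ for $\tau\le t\le e^\ell$. First let $t\le\tau+N$. For a random start, we have just arranged this. For an arbitrary start, apply statement 1 to $[\tau-N,t)$, on which $\sum\xi_s\ge N/\ell=\ell^4$.

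For $t>\tau+N$, argue by induction. All encoders in $[t-N,t)$ lie in $\mathcal D$. Lemma 2 and statement 2 give $\sum\xi_s\ge(1-\delta)N\ge\ell^4$ on this window, and statement 1 gives $q_t\in\mathcal D$. This proves the claim. Lemma 2 and statement 2 now give (3).

For (4), use $\log(1+a)\le a-a^2/2+a^3/3$ and regularity at step $s$:
$$
\begin{aligned}
d\,(v_{s+1}-v_s)&\le\sum_j\alpha_{sj}-|m_s|^2-\tfrac12|\alpha_s|^2+C\eta^3d\\
&\le\eta\big(\max_i|\varepsilon_s^i|^2-d\big)-2\eta^2d\,\xi_s+C\eta^2d\,\ell^{-9}.
\end{aligned}
$$
Sum over the window, and apply (3) and statement 3:
$$v_{t+n}-v_t\le2\eta\eta_*n-2(1-\delta)\eta^2n+C\eta\sqrt{n\ell/d}+C\eta^2n\ell^{-9}.$$
Since $n\ge\ell^5$ and $\eta\sqrt d\ge\delta$, the last two terms total at most $C\eta^2n/(\delta\ell^2)\le2\delta\eta^2n$. This is (4). $\square$

## B THE CRITICAL STEP SIZE

This appendix proves Theorem 2. We repeatedly use the following fact. If $w^i\propto e^{L_i}$, then, because the entropy of $w$ is at most $\log K$,
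$$\sum_iw^iL_i\ge\log\sum_ie^{L_i}-\log K\ge\max_iL_i-\log K.\tag{7}$$

**Definition of $\eta_c$.** Where $p$ is constant, the weights are $w^i\propto\exp(R_i/2)$ with $R_i=|\varepsilon^i|^2$. For these weights, define
$$A=\sum_iw^i(\varepsilon_1^i)^2-1,\qquad B=\sum_iw^i\varepsilon_1^i,\qquad\lambda(\eta)=\mathbb E\log(1+\eta A-\eta^2B^2).$$
The function $\lambda$ is strictly concave on $[0,1)$, and $\lambda(0)=0$. By symmetry, $\lambda'(0)=d^{-1}\mathbb E\sum_iw^iR_i-1$. This is positive because the weights increase with $R_i$. Put $\eta_c=\sup\{\eta<1:\lambda(\eta)>0\}$. Then $\lambda>0$ on $(0,\eta_c)$ and $\lambda<0$ on $(\eta_c,1)$.

Fix $\eta\ne\eta_c$. For $\beta>0$ and draws $\varepsilon=(\varepsilon^1,\dots,\varepsilon^K)$, define a set of allowed weights. If $\max_i|\varepsilon^i|\le1/\beta$, allow $w^i\propto\exp(R_i/2+b_i)$ with all $|b_i|\le\beta$. Otherwise allow every probability vector. Let $Y_j^+(\varepsilon)$ and $Y_j^-(\varepsilon)$ be the largest and smallest values of $\log(1+a_j)$ over the allowed weights.

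Both lie between $\log(1-\eta)$ and $\log(1+\max_iR_i)$. By dominated convergence, $\mathbb EY_j^\pm\to\lambda(\eta)$ as $\beta\to0$. Fix $\beta$ so that both means have the sign of $\lambda(\eta)$. Call a state $(\mu,\sigma)$ *$r$-flat* if $|\log p(\mu+\sigma u)-\log p(\mu)|\le\beta$ for all $|u|\le r$.

**Part (a).** Suppose that $\mu_t$ converges and $\sigma_t\to0$. By continuity of $p$, the state is eventually $(1/\beta)$-flat. From then on, the increments of $\log\sigma_{t1}^2$ are at least $Y_1^-(\varepsilon_t)$. These variables are i.i.d. with positive mean. Outside a null set, the strong law then forces $\sigma_{t1}\to\infty$, a contradiction.

**Part (b).** We first show that, from any $r$-flat state, geometric convergence to a point mass has probability bounded below by a positive number that does not depend on the state. Rescale the state to $(0,1)$.

Let $r'=\min(r/8,1/2)$. With positive probability, all draws in the first $n$ steps have norm at most $r'$. On this event each variance shrinks by a factor $1-\eta/2$ or better at each step, and
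$$|\mu_n|\le\eta r'\sum_{t\ge0}(1-\eta/2)^{t/2}\le4r'\le r/2.$$
Now consider
$$Q=\sum_{t\ge n}\max_i|\varepsilon_t^i|\,\max_j\exp\Big(\frac12\sum_{s=n}^{t-1}Y_j^+(\varepsilon_s)\Big).$$
Since $\mathbb EY_j^+<0$, its terms decay geometrically almost surely. It is independent of the first $n$ steps, and its law does not depend on $n$. Let $Q_0$ be its median, and choose $n$ with $(1-\eta/2)^{n/2}Q_0\le r/2$.

Suppose also that $Q\le Q_0$. Induction on $t\ge n$ shows that
$$\sigma_{tj}\le(1-\eta/2)^{n/2}\exp\Big(\frac12\sum_{s=n}^{t-1}Y_j^+(\varepsilon_s)\Big).$$
Indeed, if this holds up to time $t$, every particle at time $t$ has norm at most $r/2+(1-\eta/2)^{n/2}Q\le r$. Its weights are then allowed, so the bound holds at time $t+1$. Thus $\sigma_t\to0$ and $\mu_t$ converges, both geometrically.

By Lévy's zero-one law, collapse occurs almost surely on the event that, for some $r>0$, the state is $r$-flat infinitely often. If $|\mu_t|+|\sigma_t|\not\to\infty$, some bounded set of states is visited infinitely often. By uniform continuity of $\log p$ on compact sets, all its states are $r$-flat for a common $r$. This proves the dichotomy.

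In the first case, $q_t$ concentrates on sets of vanishing $p$-measure. In the second, it gives vanishing mass to every bounded set. Either way, the total variation distance tends to one.

Finally, let $p=\mathcal N(0,I_d)$ and $U(z)=|z|^2/2$. Put
$$\omega^2=\operatorname{Var}_qU=\sum_j(\mu_j^2\sigma_j^2+\sigma_j^4/2).$$
We have $|U(\mu+\sigma u)-U(\mu)|\le\omega(|u|+|u|^2)$, so states with bounded $\omega$ are $r$-flat for a common $r$. Write $U_i=U(z^i)$. Applying (7) with $L_i=R_i/2-U_i$ gives
$$\sum_iw^iU_i\le\min(U_1,U_2)+\log K+\tfrac12\max_iR_i.$$
Hypercontractivity gives $\mathbb E|U_1-U_2|\ge c\omega$. The nonnegative process $\mathbb E_{q_t}U$ has increments $\eta(\sum_iw^iU_i-\mathbb E_{q_t}U)$. Its conditional drift is therefore at most $\eta(C_{d,K}-c\omega_t)$, which is at most $-\eta$ when $\omega_t$ exceeds some $\omega_0$. By optional stopping, the set $\{\omega\le\omega_0\}$ is reached almost surely from every state, and hence infinitely often. Collapse follows.

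**Part (c).** Let $d\to\infty$ with $\log K=o(d)$, so that $\eta_*\to0$. We use the weights $w^i\propto\exp(R_i/2)$. By (7),
$$\mathbb EA=2\eta_*+O(\log K/d)=(2+o(1))\eta_*.$$

Next we show that $\mathbb E\sum_i(w^i)^2\to1$. The variable $L=R_1/2$ has a Gamma law with shape $d/2$. Put $F(y)=1-\exp(-e^{y-x})$. In the notation of Lemma 1, $S(x)=\mathbb EF(L)$. For any fixed $a\in(0,1)$ and large $d$, integration by parts gives
$$f(x)=\mathbb EF'(L)=\mathbb E\Big[F(L)\Big(1-\frac{d/2-1}L\Big)\Big]\le aS(x)+\mathbb P\Big(L>\frac{d/2-1}{1-a}\Big).$$
The last probability is exponentially small in $d$, hence $o(1/K)$. Lemma 1 gives the claim, since $a$ is arbitrary.

Given the radii, the weights are fixed and the directions of the $\varepsilon^i$ are independent and uniform. Therefore
$$\mathbb EB^2=\mathbb E\sum_i(w^i)^2\frac{R_i}d,\qquad\mathbb EA^2=\frac{2(d-1)}{d+2}\,\mathbb E\sum_i(w^i)^2\frac{R_i^2}{d^2}+\mathbb E\Big(\sum_iw^i\frac{R_i}d-1\Big)^2 .$$
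Since $\max_i|R_i/d-1|\to0$ in every $L^k$, we obtain $\mathbb EB^2\to1$ and $\mathbb EA^2\to2$. The same conditioning and Jensen's inequality show that each moment of $A$ and $B$ stays bounded. For $\eta\le1/2$, Taylor's theorem now gives
$$\lambda(\eta)=(2+o(1))\,\eta\eta_*-(2+o(1))\,\eta^2+O(\eta^3).$$
For each fixed $a\in(0,1)$, this is eventually positive at $(1-a)\eta_*$ and negative at $(1+a)\eta_*$. $\square$

## C CONVERGENCE WITH SMALL STEPS

This appendix proves Proposition 3. Let $D_t=\mathrm{KL}(q_t\|p)$ and $L=\log(p/q_t)$. Write $L_i=L(z_t^i)$ and $\Delta_t^2=\operatorname{Var}_{q_t}L=d\,\mathrm{err}_t^2$. Up to a constant, $L=(|\varepsilon|^2-|z|^2)/2$. Substituting (2) into $D_t=\frac12\sum_j(\mu_{tj}^2+\sigma_{tj}^2-1-\log\sigma_{tj}^2)$ gives
$$D_{t+1}-D_t=-\eta_t\Big(\sum_iw^iL_i-\mathbb E_{q_t}L\Big)+\frac12\sum_j\big(\alpha_{tj}-\log(1+a_{tj})\big).$$

Since $a_{tj}\ge-1/2$, the last sum is at most
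$$|m_t|^2+|a_t|^2\le C\eta_t^2\big(d+\max_i\|\varepsilon_t^i\|_4^4\big).$$
The norm $\|\cdot\|_4$ on $\mathbb R^d$ is 1-Lipschitz. By Gaussian concentration, this bound has mean at most $C\eta_t^2(d+\log^2K)$.

For the first term, apply (7). Then write $K^{-1}\sum_ie^{L_i}$ as an average over pairs and use concavity of the logarithm, as in Burda et al. (2016). Conditionally on $\mathcal F_t$,
$$\mathbb E\sum_iw^iL_i-\mathbb E_{q_t}L\ge\mathbb E\log\cosh\frac{L_1-L_2}2\ge c\min(\Delta_t^2,\Delta_t).$$
The last step holds because $L$ is quadratic, so hypercontractivity and the Paley-Zygmund inequality give $\mathbb P(|L_1-L_2|\ge\Delta_t)\ge c$. Thus
$$\mathbb E[D_{t+1}\mid\mathcal F_t]\le D_t-c\eta_t\min(\Delta_t^2,\Delta_t)+C\eta_t^2(d+\log^2K).\tag{8}$$

In case (a), the last terms are summable. The almost-supermartingale theorem of Robbins and Siegmund (1971) shows that, almost surely, $D_t$ converges and $\sum_t\eta_t\min(\Delta_t^2,\Delta_t)<\infty$. Hence $\Delta_t\to0$ along a subsequence. Along it, $\sigma_t\to1$ and $\mu_t\to0$, so the limit of $D_t$ is zero.

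In case (b), take expectations in (8), sum over $t<T$, and use $\Delta\le1+\min(\Delta^2,\Delta)$. $\square$

## D AMORTIZED ENCODERS

This appendix proves Proposition 4. Condition on everything before the particles of step $t$ are drawn. Write $\theta=W_th_t$, $\nu_j=\pi_{tj}(1-\pi_{tj})$ and $V=\sum_j\nu_j$. Put $y^i=z_t^i-\pi_t$ and $\bar y=\sum_iw^iy^i$. Since $|h_t|\ge1$,
$$\|W_{t+1}\|_F^2-\|W_t\|_F^2\ge2\eta\langle\theta,\bar y\rangle+\eta^2|\bar y|^2 .$$

The Gram matrix $G$ of the $y^i$ has mean $VI_K$, and each entry has variance at most $V$. Since $|w|^2\ge1/K$, we have $|\bar y|^2\ge(V-\|G-VI_K\|_F)/K$. Hence
$$\mathbb E|\bar y|^2\ge V/K-\sqrt V.$$

Split the coordinates according to whether $|\theta_j|\le2\log d$. Use $\nu_j\le e^{-|\theta_j|}$, and the fact that coordinate $j$ has entropy at most $C\nu_j(1+|\theta_j|)$. This gives
$$\sum_j\theta_j^2\nu_j\le C(V\log^2d+1),\qquad H_t\le C(V\log d+1).$$
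Since $|w|\le1$,
$$\mathbb E|\langle\theta,\bar y\rangle|\le\Big(\sum_i\mathbb E\langle\theta,y^i\rangle^2\Big)^{1/2}\le C\sqrt K\,(\sqrt V\log d+1).$$
The arithmetic-geometric mean inequality now yields
$$\mathbb E\|W_{t+1}\|_F^2-\|W_t\|_F^2\ge\frac{\eta^2V}{2K}-CK^2\log^2d .$$
Take expectations, sum over $t<T$, and apply the bound on $H_t$. This proves the proposition.

Finally, suppose that $h_t=1$. A logit $\theta_j$ moves away from zero by at most $e^{-|\theta_j|}$ per step, and in the opposite direction by at most one. So $e^{|\theta_j|}$ grows by at most two per step. It follows that $\|W_T\|_F^2=O(\log^2T)$ for fixed $d$ and $W_0$, as claimed in Section 4.3. $\square$
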